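# A Short Proof of Superlinear Convergence of Newton's Method for Nonsmooth Variational Inequalities

Claude

*Autonomous unpublished manuscript*

In this paper, we give a short proof of a theorem of Jiang and Qi. The theorem says that the generalized Newton method for a variational inequality over a closed convex subset of $R^n$ converges locally and superlinearly to a solution at which the function is semismooth and all generalized Jacobians are positive definite. The proof starts from the limit definition of semismoothness, and its two main steps are an integration along rays and a contraction. It needs neither directional derivatives nor the calculus of generalized Jacobians.

## 1. Introduction

Let $K\subseteq R^n$ be nonempty, closed, and convex, and let $F:R^n\to R^n$. The *variational inequality* VI$(K,F)$ asks for a point $x\in K$ with

$$(y-x)^TF(x)\ge 0,\qquad \forall y\in K. \tag{1}$$

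A Newton step from a point $x$ replaces $F$ by an affine function and seeks $z\in K$ with

$$(y-z)^T\bigl(F(x)+V(z-x)\bigr)\ge 0,\qquad \forall y\in K. \tag{2}$$

For smooth $F$ and $V=\nabla F(x)$, this is the method of Josephy [7]. Jiang and Qi [6] allowed $V$ to be any generalized Jacobian of $F$ at $x$. Their main theorem [6, Theorem 4.1] gives local superlinear convergence to a solution $x^*$, provided that $F$ is semismooth at $x^*$ and its generalized Jacobians there are positive definite. Izmailov, Kurennoy, and Solodov [5] and Cibulka, Dontchev, and Kruger [1, Section 6.3] later treated generalized equations under weaker regularity assumptions.

All of these proofs take as given the estimate

$$\sup_{V\in\partial F(x)}\|F(x)-F(x^*)-V(x-x^*)\|=o(\|x-x^*\|)\qquad\text{as }x\to x^*. \tag{3}$$

This estimate carries the analytic content of the theorem (see Remark 4.1). Its usual derivation, due to Qi and Sun [10] following Mifflin [9], has three stages. First, the directional derivative is shown to exist, by Clarke's mean-value theorem and Carathéodory's theorem. Second, it is shown to approximate $F$ uniformly over directions [11]. Third, it is compared with $V(x-x^*)$. The three conclusions are quoted in [6, Proposition 2.2]. The proof in [6] also uses the closedness of $\partial F$, an existence theorem for (2), and a separate argument for the error of a step.

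We prove the theorem at full strength with two simplifications.

(a) A single integration along rays replaces the three stages and the mean-value theorem behind them. Semismoothness controls the Jacobians throughout a thin open cone, so it is enough to integrate along almost every ray of that cone.

(b) A single contraction gives the existence, the uniqueness, and the error of the Newton step.

The statements below are known, and the devices have precedents. The use of Fubini's theorem to select good segments comes from the proof of Clarke's mean-value theorem [2, Proposition 2.6.5]. Davis and Drusvyatskiy [4, Theorem 3.2] obtain (3) for semialgebraic maps by comparing a derivative with a difference quotient along a curve. The contraction is that of Lions and Stampacchia [8], and Dafermos [3] used it for sensitivity analysis. Our contribution is the shorter route from the definitions to the theorem.

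Section 2 proves (3) and a uniform form of positive definiteness. Section 3 treats the subproblem (2). Section 4 deduces the main theorem and, in a few more lines, the other convergence theorem of [6].

## 2. Preliminary Results

We use the Euclidean norm and its operator norm, and write $B_\delta=\{x:\|x-x^*\|\le\delta\}$. A matrix $V$, not necessarily symmetric, is *positive definite* if $u^TVu>0$ for all $u\ne0$. For $F$ Lipschitzian near $x$, put

$$\partial_BF(x)=\{\lim\nabla F(y_j): y_j\to x,\ F\text{ is differentiable at }y_j\},\qquad \partial F(x)=\operatorname{conv}\partial_BF(x).$$

As in [6, 10], $F$ is *semismooth* at $x^*$ if it is Lipschitzian near $x^*$ and

$$\lim_{V\in\partial F(x^*+te),\ e\to d,\ t\downarrow0}Ve \tag{4}$$

exists for every $d\in R^n$.

Besides Fubini's theorem and Banach's fixed point theorem, we use three classical facts.

- A Lipschitzian function on an open subset of $R^n$ is differentiable almost everywhere (Rademacher's theorem).
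- A Lipschitzian function of one variable is the integral of its derivative.
- The projection $P$ onto $K$ is nonexpansive. For $\tau>0$, the equation $z=P(z-\tau w)$ holds if and only if $z\in K$ and $(y-z)^Tw\ge0$ for all $y\in K$.

**Lemma 2.1.** *If $F$ is semismooth at $x^*$, then* (3) *holds.*

*Proof.* After translations, $x^*=0$ and $F(0)=0$. Fix $\varepsilon>0$ and a unit vector $d$, and let $\ell$ be the limit (4). Choose an open ball $U$ about $d$ and $\rho>0$ such that $F$ is Lipschitzian on the ball of radius $\rho\sup_{e\in U}\|e\|$ about $0$ and

$$\|Ve-\ell\|\le\varepsilon\qquad\text{for } e\in U,\ 0<t<\rho,\ V\in\partial F(te). \tag{5}$$

The points of that ball where $F$ is not differentiable lie in a Borel null set $N$. For each $s>0$ the set $\{e:se\in N\}$ is null. By Fubini's theorem, almost every $e\in U$ therefore satisfies $se\notin N$ for almost every $s\in(0,\rho)$. For such $e$, since $\nabla F(se)\in\partial F(se)$, (5) gives

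$$\|F(te)-t\ell\|=\Bigl\|\int_0^t\bigl(\nabla F(se)e-\ell\bigr)\,ds\Bigr\|\le\varepsilon t,\qquad 0<t<\rho.$$

By continuity, $\|F(te)-t\ell\|\le\varepsilon t$ for every $e\in U$. Hence, for all $e,t,V$ as in (5),

$$\|F(te)-V(te)\|\le2\varepsilon t.$$

Finitely many of the balls $U$ cover the unit sphere. Thus $\|F(x)-Vx\|\le2\varepsilon\|x\|$ for all $V\in\partial F(x)$ whenever $\|x\|$ is less than the smallest of the corresponding numbers $\rho$. Q.E.D.

The next lemma is [6, Lemma 2.1]. Arguing with ordinary Jacobians avoids the closedness of $\partial F$.

**Lemma 2.2.** *Let $F$ be Lipschitzian near $x^*$, and let every matrix in $\partial_BF(x^*)$ be positive definite. Then there is $\alpha>0$ such that, for all $x$ near $x^*$, every $V\in\partial F(x)$ satisfies*

$$u^TVu\ge\alpha\|u\|^2,\qquad\forall u\in R^n. \tag{6}$$

*Proof.* Inequality (6) survives limits and convex combinations, so it suffices to prove it for the ordinary Jacobians in an open ball about $x^*$. If no ball and no $\alpha$ worked, there would be $y_j\to x^*$ and unit vectors $u_j$ with $u_j^T\nabla F(y_j)u_j<1/j$. The bounded sequence $(\nabla F(y_j),u_j)$ would have a cluster point $(V,u)$ with $V\in\partial_BF(x^*)$, $\|u\|=1$, and $u^TVu\le0$, a contradiction. Q.E.D.

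## 3. Existence and Uniqueness of the Newton Step

The following result requires no regularity of $F$.

**Proposition 3.1.** *Let $x^*$ solve* VI$(K,F)$, *let $x\in R^n$, and let $V$ be any matrix satisfying* (6) *with $\alpha>0$. Then* (2) *has exactly one solution $z\in K$, and*

$$\alpha\|z-x^*\|\le\|F(x)-F(x^*)-V(x-x^*)\|. \tag{7}$$

*Proof.* For small $\tau>0$, expanding $\|u-\tau Vu\|^2$ and using (6) gives

$$\|I-\tau V\|\le q_\tau:=(1-2\tau\alpha+\tau^2\|V\|^2)^{1/2}<1.$$

Problem (2) and the hypothesis on $x^*$ can be written, respectively, as

$$z=P\bigl(z-\tau(F(x)+V(z-x))\bigr),\qquad x^*=P\bigl(x^*-\tau F(x^*)\bigr).$$

The right side of the first equation is a contraction in $z$, so (2) has exactly one solution. The two arguments of $P$ differ by $(I-\tau V)(z-x^*)-\tau r$, where $r=F(x)-F(x^*)-V(x-x^*)$. Therefore

$$(1-q_\tau)\|z-x^*\|\le\tau\|r\|.$$

The solution $z$ does not depend on $\tau$, and $(1-q_\tau)/\tau\to\alpha$ as $\tau\downarrow0$. This proves (7). Q.E.D.

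## 4. Convergence of Iterative Methods

We now state the Newton method of [6] and prove the main theorem.

**Algorithm 1.** Step 1. Take $x_0\in K$ and put $k=0$.

Step 2. Stop if $x_k$ is a solution of VI$(K,F)$.

Step 3. Take any $V_k\in\partial F(x_k)$, and let $x_{k+1}$ solve (2) with $x=x_k$ and $V=V_k$. Increase $k$ by one and return to Step 2.

**Theorem 4.1** (Jiang and Qi). *Let $K\subseteq R^n$ be nonempty, closed, and convex, and let $x^*$ solve* VI$(K,F)$. *Assume that $F$ is semismooth at $x^*$ and that every matrix in $\partial F(x^*)$ is positive definite. Then there is $\delta>0$ with the following property. For every starting point in $B_\delta$ and every choice of the matrices $V_k$, each subproblem of Algorithm 1 has a unique solution, and the iterates either stop at $x^*$ or converge to $x^*$ with*

$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$

*Proof.* Lemma 2.2 makes Proposition 3.1 applicable near $x^*$ with a fixed $\alpha$, and Lemma 2.1 bounds the right side of (7). So for each $\varepsilon>0$ there is $\delta_\varepsilon>0$ such that, for $x\in B_{\delta_\varepsilon}$ and $V\in\partial F(x)$, problem (2) has a unique solution $z$, and

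$$\|z-x^*\|\le\varepsilon\|x-x^*\|. \tag{8}$$

Take $\delta=\delta_{1/2}$. The iterates are then well defined and stay in $B_\delta$, and each step at least halves the error. If some $x_k$ solves VI$(K,F)$, then $z=x_k$ solves its subproblem, and (8) forces $x_k=x^*$. Otherwise $x_k\to x^*$, so for each $\varepsilon$ the bound (8) applies to all late steps. Q.E.D.

*Remark 4.1.* Any proof of (8) also proves (3), which is why we have proved (3) instead of quoting it. Indeed, let $G:R^n\to R^n$ be any function semismooth at $x^*$, with Lipschitz constant $M$ near $x^*$. Take $K=R^n$ and

$$F(x)=G(x)-G(x^*)+(M+1)(x-x^*).$$

The hypotheses of Theorem 4.1 hold. For $W\in\partial G(x)$ and $V=W+(M+1)I\in\partial F(x)$, the solution of (2) satisfies

$$G(x)-G(x^*)-W(x-x^*)=-V(z-x^*).$$

Since $\|V\|\le2M+1$ near $x^*$, (8) yields (3) for $G$.

Proposition 3.1 also covers the splitting method of [6], in which $F=f+g$ and only the smooth part $f$ is differentiated.

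**Algorithm 2.** Proceed as in Algorithm 1, but take $V_k=\nabla f(x_k)$.

**Theorem 4.2** (Jiang and Qi). *Let $K$ be as above, let $x^*$ solve* VI$(K,F)$, *and let $F=f+g$. Assume that, near $x^*$, $f$ is continuously differentiable, $V=\nabla f(x)$ satisfies* (6), *and $g$ is Lipschitzian with constant $L<\alpha$. Then, for every starting point close enough to $x^*$, Algorithm 2 is well defined and its iterates either stop at $x^*$ or converge linearly to $x^*$.*

*Proof.* Fix $\varepsilon\in(L/\alpha,1)$. With $V=\nabla f(x)$, the right side of (7) is at most

$$\|f(x)-f(x^*)-\nabla f(x)(x-x^*)\|+L\|x-x^*\|=(L+o(1))\|x-x^*\|.$$

So on some ball $B_\delta$ the step is unique and satisfies (8) with this $\varepsilon$. Iterates starting in that ball stay there and satisfy $\|x_k-x^*\|\le\varepsilon^k\|x_0-x^*\|$. As before, they can stop only at $x^*$. Q.E.D.
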